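# THE SIMULATION BUDGET OF QUANTILE CONFIDENCE INTERVALS FOR NOISY HÖLDER FUNCTIONS, UP TO LOGARITHMIC FACTORS

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

We determine, up to logarithmic factors, the worst-case number of replications needed for a confidence interval of length $\varepsilon$ on the $\delta$ quantile of a noisy objective function. The objective is Hölder smooth of order $\beta\ge1$ on $[0,1]^d$, the noise is sub-Gaussian with known parameter $\sigma$, and nothing is assumed about the level sets. The bounds hold jointly for all $\sigma$, all $\delta\le1/2$, and all $\varepsilon$ below a constant multiple of $\delta^{1/d}$. For fixed $\sigma>0$ and $\delta$, and for $\beta\le d$, the budget is $\varepsilon^{-q}$ with $q=3+3(d-\beta)/(2\beta d+d+3\beta)$. This exponent is below four in every dimension, whereas optimization has exponent $2+d/\beta$. The budget is attained by a partition-based algorithm whose interval remains valid for every measurable objective. We also determine when this validity increases the budget, and by how much.

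## 1 INTRODUCTION

Goal softening replaces the search for the best solution of a simulation model by the search for the best $\delta$ fraction of solutions (Ho, Cassandras, Chen, and Dai 2000). That set is determined by one number, the $\delta$ quantile of the objective function. Once the quantile is known to accuracy $\varepsilon$, any solution whose value is not within a few $\varepsilon$ of it can be classified by simulating that solution alone. Huang and Zabinsky (2013) accordingly base the decisions of probabilistic branch and bound (PBnB) on a confidence interval (CI) for the quantile, built without structural assumptions. They describe their sample sizes and replication numbers as conservative and leave their reduction open. We ask how small the total budget of any such method can be.

Three lines of work bear on this question. The first approximates the objective. For smoothness $\beta$, the quantile of a uniformly accurate surrogate costs about $\varepsilon^{-2-d/\beta}$ noisy evaluations. This is also the worst-case order for optimization (Wang, Balakrishnan, and Singh 2018) and, in Matérn classes, for identifying the near-optimal regions (Zheng, Wang, Wang, and Ng 2026).

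The second line treats exact evaluations. Kohler, Krzyżak, and Walk (2014) obtain error $N^{-1/2-\beta/(2d)}$ from $N$ evaluations when $\beta\le d$, up to logarithms and under conditions on the output distribution; see also Kohler and Tent (2020). Gu and Rey (2024) find optimal deterministic rates for Lipschitz functions, assuming an upper bound on the volume of solutions with values near the quantile.

The third line allows noise but does not use the geometry of the solution space. Giles and Haji-Ali (2019) estimate an exceedance probability at cost $\varepsilon^{-2}\ln^2(1/\varepsilon)$ under a bounded density condition. Wang, Baharav, Han, Jiao, and Tse (2022) study quantiles under density conditions. Without such conditions, replicating at independent uniform points, as in Gong and Sellke (2023), costs about $\varepsilon^{-4}$ for tolerance $\varepsilon$ in both rank and value. Density conditions exclude objectives that are nearly flat close to the quantile, a situation that cannot be ruled out in advance for a black box.

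We solve the noisy problem without any density condition. For fixed $\sigma>0$ and $\delta$, and $1\le\beta\le d$, the optimal budget is $\varepsilon^{-q}$ up to logarithmic factors, where

$$q=3+\frac{3(d-\beta)}{2\beta d+d+3\beta}.\tag{1}$$

Our main result, Theorem 8, gives the budget jointly in $\varepsilon$, $\delta$ and $\sigma$, for all $\beta\ge1$, $\delta\le1/2$ and $\varepsilon\le c\delta^{1/d}$. Up to logarithmic factors, it has three consequences.

- Goal softening makes the quantile cheaper than approximating the whole function exactly when $\varepsilon\delta^{1-1/d}$ is large compared with $\varepsilon^{d/\beta}$.
- In that range, coverage for every measurable objective costs nothing extra. Outside it, such coverage costs $\max\{1,\sigma^2/\varepsilon^2\}/(\varepsilon\delta^{1-1/d})$.
- A random design chosen before any output is seen is optimal. Sequential pruning cannot improve the worst case.

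The exponent (1) has a simple origin. Deciding directly whether a flat region lies just above or just below a threshold is expensive. But two flat regions on opposite sides must be separated by a crossing. A shallow crossing puts much volume near the threshold, which stabilizes the quantile. A steep crossing must, by smoothness, also be tall, so a few replications per point reveal it. Our algorithm passes labels from point to point and looks only for tall crossings in between. It corrects the resulting errors by the telescoping sum of multilevel Monte Carlo (Giles 2008). The lower bound hides crossings at random positions and uses the average-case method of Bakhvalov (1959).

Section 2 presents the problem and the algorithm, and Section 3 proves the upper and lower bounds. Section 4 evaluates them in examples, and Section 5 concludes.

## 2 Branch and Inherit with Confidence Intervals

Let $S=[0,1]^d$, let $v$ denote volume, and let $f:S\to\mathbb R$ be Borel measurable. A replication at $x$ returns $f(x)+\xi_x$. Given $x$, the noise is independent of the past and satisfies $E e^{s\xi_x}\le e^{\sigma^2s^2/2}$ for all real $s$. Its distribution is unknown and may depend on $x$, but $\sigma\ge0$ is known. For $0<\delta\le1/2$, define

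$$F(\theta)=v(\{x:f(x)\le\theta\}),\qquad y=y(\delta,S)=\inf\{\theta:F(\theta)\ge\delta\}.$$

For $\beta\ge1$, let $\mathcal H^\beta$ be the Hölder unit ball. Its members have partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ bounded by one, and those of the highest order are Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant one.

A procedure with budget $N$ takes at most $N$ replications, at points that it may choose sequentially and at random, and returns an interval. Only replications are counted. Fix $0<\alpha\le1/4$. We require that, for each $f\in\mathcal H^\beta$, the interval has length at most $\varepsilon$ with probability at least $1-\alpha$. We also require that it contains $y$ with probability at least $1-\alpha$, and we distinguish two versions:

- $N_{\mathcal H}(\varepsilon)$ is the least budget when coverage is required for each $f\in\mathcal H^\beta$;
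- $N_{\rm all}(\varepsilon)$ is the least budget when coverage is required for each measurable $f$.

All requirements apply to every admissible noise distribution. The first version is equivalent to point estimation up to changes in constants. The second is the assumption-free guarantee sought in PBnB. Note that $\varepsilon$ here measures function values, not volume.

The answer is expressed through

$$\rho=\delta^{1-1/d},\qquad \tau=\rho\varepsilon,\qquad R=\max\{1,\sigma^2/\varepsilon^2\},\qquad h=\max\{(\tau\varepsilon)^{1/(d+\beta)},\varepsilon^{1/\beta}\},$$

$$a=\frac{d(\beta-1)}{d+\beta},\qquad \gamma=1+\frac{2\beta(d+1)}{d+\beta},\qquad M_*=\min\{R,(h^\beta/\varepsilon)^{2/\gamma}\},$$

$$N_*=h^{-d}\left(1+RM_*^{-a}\right).\tag{2}$$

Here $\tau$ is the accuracy needed in volume, and $R$ is the cost of resolving one function value. Observe that $\gamma>2a$. Also, $h^\beta>\varepsilon$ if and only if $\tau>\varepsilon^{d/\beta}$, and in that case $h^{d+\beta}=\tau\varepsilon$.

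For $1\le M\le M_*$, define a subregion width $w=w(M)=hM^{a/d}$ and a resolution $t=w/M$. Substitution gives

$$w^{d+1}t^{\beta-1}=h^{d+\beta},\qquad t^{2\beta}=h^{2\beta}M^{1-\gamma}\ge M\varepsilon^2,\qquad w^d\le h^{d+\beta}/\varepsilon.\tag{3}$$

In particular, $\varepsilon^{1/\beta}\le t\le w\le1$ when $\varepsilon\le1$.

The algorithm uses two operations. A *$b$-reading* at $x$ is the mean of $\max\{1,\lceil2\sigma^2\Lambda/b^2\rceil\}$ new replications, with $\Lambda$ set in Step 0. It is *accurate* if it lies within $b$ of $f(x)$, which fails with probability at most $2e^{-\Lambda}$.

A *$b$-profile* of a segment, or of $S$, is built as follows for $b\le1$. Cut the set into the fewest equal segments, or cubes, of diameter at most $c_0b^{1/\beta}$. On each piece, interpolate $c_0b$-readings at equally spaced nodes by a polynomial of degree $\lceil\beta\rceil$ in each variable. Adjacent pieces share their boundary nodes, so the interpolant $\tilde f$ is continuous. Interpolation is a bounded operator that reproduces Taylor polynomials. Hence, for a small constant $c_0$, we have $|\tilde f-f|\le b$ whenever $f\in\mathcal H^\beta$ and the readings are accurate. A profile takes $O(1+\ell b^{-1/\beta})$ readings on a segment of length $\ell$, and $O(b^{-d/\beta})$ readings on $S$.

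The algorithm constructs labeling rules $H_0,\dots,H_K$. One call of $H_k$ at $x$ returns, for all $\theta$ at once, a guess $H_k(x,\theta)$ of $\mathbf 1\{f(x)\le\theta\}$.

### Branch and Inherit with Confidence Intervals (BnI with CI)

**Step 0.** Initialize: Let $K$ be the largest integer with $2^{K-1}h\le w(M_*)$. For $k=1,\dots,K$, let $w_k=2^{K-k}h$. Set $M_K=1$, and for $k<K$ define $M_k$ by $w(M_k)=w_k$. (If $\beta=1$, then $K=1$.) Set

$$t_k=w_k/M_k,\qquad b_k=t_k^\beta,\qquad u_k=w_kt_k^{\beta-1}=h^{d+\beta}/w_k^d,$$

$$\kappa_k=\min\{k,K+1-k\},\qquad z_k=\ln(40\kappa_k^2/\alpha),\qquad n_k=\left\lceil\frac{\kappa_k^3z_ku_k}{\tau\varepsilon}\right\rceil.$$

Let $T$ be the largest possible number of readings in Steps 1–3, which does not depend on $\Lambda$. Set $\Lambda=\ln(4T/\alpha)$.

**Step 1.** Label Directly: A call of $H_0$ at $x$ takes an $\varepsilon$-reading $\hat f(x)$ and returns $H_0(x,\theta)=\mathbf 1\{\hat f(x)\le\theta\}$.

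**Step 2.** Branch and Inherit: For $k=1,\dots,K$, partition $S$ into $\lceil1/w_k\rceil^d$ equal cubes. In each cube $Q$, draw an independent uniform *anchor* $A_Q$, call $H_{k-1}$ there, and store the result.

A call of $H_k$ at $x\in Q$ uses a $b_k$-profile $\tilde f$ along the segment from $x$ to $A_Q$. Let $Y$ be the first point of this segment at which $|\tilde f-\theta|\ge2b_k$. The call returns

$$H_k(x,\theta)=\begin{cases}\mathbf 1\{\tilde f(Y)\le\theta\},&\text{if }Y\text{ exists},\\ \text{the stored label }H_{k-1}(A_Q,\theta),&\text{otherwise.}\end{cases}$$

For $k<K$, each call builds a new profile. For $k=K$, build one $b_K$-profile of $S$ now and use it in all calls. Thus $H_K$ is a known function.

**Step 3.** Sample: For each $k$, draw $n_k$ new independent uniform points $X_{k,i}\in S$, and call $H_{k-1}$ and $H_k$ at each. Set

$$D^\pm_{k,i}(\theta)=H_{k-1}(X_{k,i},\theta)-H_k(X_{k,i},\theta),$$

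except that for $k=1$ the first term is $H_0(X_{1,i},\theta\pm3\varepsilon)$. Let $U_k^\pm(\theta)$ count the indices $i$ with $D^\pm_{k,i}(\theta)\ne0$.

**Step 4.** Estimate Volumes: Compute the estimates and margins

$$\hat G^\pm(\theta)=\int_SH_K(x,\theta)\,dx+\sum_{k=1}^K\frac1{n_k}\sum_{i=1}^{n_k}D^\pm_{k,i}(\theta),\qquad \omega^\pm(\theta)=\sum_{k=1}^K\frac{\sqrt{2z_kU_k^\pm(\theta)}+4z_k}{n_k}.$$

**Step 5.** Build the Interval: Return $[y^-,y^+]$, where

$$y^+=\sup\{\theta\in\varepsilon\mathbb Z:\hat G^+(\theta)-\omega^+(\theta)<\delta\}+5\varepsilon,$$

$$y^-=\inf\{\theta\in\varepsilon\mathbb Z:\hat G^-(\theta)+\omega^-(\theta)\ge\delta\}-5\varepsilon.$$

The tolerances $b_k$ increase with $k$. The number of replications per point therefore falls as the partition becomes finer, the reverse of the schedule in PBnB. Smoothness only makes consecutive rules agree more often. Their disagreements are counted in Step 3, so a wrong smoothness assumption can lengthen the interval but cannot invalidate it. No sampling location or replication number depends on a simulation output.

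## 3 Performance Analysis

We first prove two geometric facts: the volume grows near the quantile (Theorem 1), and inherited labels are rarely wrong (Theorem 2). Theorems 3, 4, and 5 give the coverage, length, and cost of BnI with CI. Theorems 6 and 7 are lower bounds for all procedures. Theorem 8 combines these results, and Corollaries 9 and 10 specialize it to a fixed noise level.

Throughout, $\varepsilon\le\delta^{1/d}/10$. The positive constants $c,C$ may change between occurrences, and depend only on $d$ and $\beta$ unless stated otherwise. In Theorems 1–5, they are uniform over bounded ranges of $\beta$. The symbol $\asymp$ denotes equality up to such constants.

In the *clipped run* of the algorithm, every $b$-reading at $x$ is replaced by the nearest point of $[f(x)-b,f(x)+b]$. Clipping preserves independence and makes every reading accurate. The clipped and actual runs coincide with probability at least $1-2Te^{-\Lambda}=1-\alpha/2$. For uniform $X$ and a clipped $\varepsilon$-reading, let $G(\theta)=P(\hat f(X)\le\theta)$. Then

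$$F(\theta-\varepsilon)\le G(\theta)\le F(\theta+\varepsilon).\tag{4}$$

**Theorem 1** If $f\in\mathcal H^\beta$ and $\min f-\varepsilon\le\theta\le\max f+\varepsilon$, then $|F(\theta)-\delta|\ge c\rho|\theta-y|$.

*Proof.* We have $|f(x)-f(x')|\le d\|x-x'\|_\infty$. For $\theta\ge\min f$ and $0\le s\le1$, it follows that $(1-s)\{f\le\theta\}+sS\subset\{f\le\theta+ds\}$. The Brunn–Minkowski inequality gives

$$F(\theta+ds)^{1/d}\ge(1-s)F(\theta)^{1/d}+s.\tag{5}$$

Put $r=\delta^{1/d}$ and $c_1=(1-2^{-1/d})/d$. For $y\le\theta\le y+d$, applying (5) at $y$ gives $F(\theta)^{1/d}\ge r+c_1(\theta-y)$. Hence $F(\theta)\ge\delta+c_1\rho(\theta-y)$. For larger $\theta$ in the stated range, $F(\theta)=1$ and $\theta-y\le d+1$, which suffices.

For $\min f\le\theta<y$, let $s$ increase to $(y-\theta)/d$ in (5). The left side stays below $r$, so $F(\theta)^{1/d}\le r-c_1(y-\theta)$. Hence $F(\theta)\le\delta-c_1\rho(y-\theta)$, and also $y-\min f\le r/c_1$. Finally, for $\theta<\min f$ in the stated range, $\delta-F(\theta)=\rho r$ and $y-\theta\le(1+1/c_1)r$. □

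Let $B=\{x:|f(x)-\theta|\le\varepsilon\}$. The next theorem charges the labeling errors to this narrow band, although the profiles have the much larger tolerance $b_k$.

**Theorem 2** Let $f\in\mathcal H^\beta$, and let $X$ be a new uniform point. In the clipped run, for every $\theta$ and $1\le k\le K$,

$$e_k:=P\big(H_k(X,\theta)\ne\mathbf 1\{f(X)\le\theta\}\big)\le C\,v(B)\,u_k/\varepsilon.$$

*Proof.* Drop the index $k$ from $w,t,b,u$, and recall from (3) that $u\ge b\ge\varepsilon$. Let $A$ be the anchor of the cube $Q$ containing $X$. It is uniform on $S$ and independent of the earlier iterations. Therefore, outside an event of probability at most $2v(B)+e_{k-1}$, neither $X$ nor $A$ lies in $B$, and the stored label of $A$ is correct. Here $e_0\le v(B)$.

Suppose these three conditions hold but $H_k(X,\theta)$ is wrong. If the point $Y$ of Step 2 does not exist, put $Y=A$. In either case,

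$$H_k(X,\theta)=\mathbf 1\{f(Y)\le\theta\},\qquad |f(Y)-\theta|\ge\varepsilon.$$

Hence $Y\ne X$, and $f$ passes through the whole range $[\theta-\varepsilon,\theta+\varepsilon]$ on the segment $[X,Y]$. The definition of $Y$ and continuity also give $|f-\theta|\le3b$ on this segment.

Let $\ell\le\sqrt d\,w$ be the length of $[X,Y]$, and let $\ell'=\min\{\ell,t\}$. On any subsegment of length $\ell'$, let $\phi$ be $f-\theta$ as a function of arc length, and let $P$ be its Taylor polynomial of degree $\lceil\beta\rceil-1$ at one end. Then

$$|\phi-P|\le C\ell'^\beta\le Cb,\qquad |\phi'-P'|\le C\ell'^{\beta-1}\le Cb/\ell'$$

almost everywhere. Thus $|P|\le Cb$, and Markov's inequality for polynomials gives $|P'|\le Cb/\ell'$. So $f$ has slope at most $Cb/\ell'$ along $[X,Y]$, and the part of $[X,Y]$ in $B$ has length at least $c\varepsilon\ell'/b$. As a fraction of $\ell$, this is at least

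$$\lambda:=c\varepsilon t/(wb)=c\varepsilon/u.$$

For a unit vector $\mathbf e$, let $E_{Q,\mathbf e}$ be the set of $x\in Q$ from which some segment in direction $\mathbf e$ has at least a fraction $\lambda$ of its length in $B\cap Q$. Apply the one-dimensional Hardy–Littlewood maximal inequality on each line parallel to $\mathbf e$. By Fubini's theorem, $v(E_{Q,\mathbf e})\le Cv(B\cap Q)/\lambda$.

Given $X$, the direction of $A-X$ has density at most $(\operatorname{diam}Q)^d/(d\,v(Q))\le C$ on the unit sphere. The event under consideration therefore has probability at most

$$C\sum_Q\int v(E_{Q,\mathbf e})\,d\mathbf e\le Cv(B)u_k/\varepsilon.$$

We conclude that $e_k\le e_{k-1}+Cv(B)u_k/\varepsilon$. Since $u_{k+1}=2^du_k$, summing proves the theorem. □

Coverage uses neither of these theorems.

**Theorem 3** For every measurable $f$, BnI with CI satisfies $P(y^-\le y\le y^+)\ge1-\alpha$.

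*Proof.* Consider the clipped run, and condition on everything generated in Step 2. Fix $\theta$ and a sign. For each $k$, the variables $D^\pm_{k,i}(\theta)$ are independent and identically distributed in $\{-1,0,1\}$. Their means telescope, so $\hat G^\pm(\theta)$ has conditional mean $G(\theta\pm3\varepsilon)$.

Drop the indices, and let $p$ be the conditional probability that $D_i\ne0$. By Bernstein's inequality and the lower Chernoff bound, with probability at least $1-3e^{-z}$,

$$\Big|\sum_i(D_i-ED_i)\Big|\le\sqrt{2npz}+\tfrac43z\qquad\text{and}\qquad U\ge np-\sqrt{2npz}.$$

The second inequality gives $\sqrt{np}\le\sqrt U+\sqrt{2z}$. The deviation in the first is then at most $\sqrt{2zU}+4z$. Since $\sum_k3e^{-z_k}\le\alpha/4$,

$$P\big(|\hat G^\pm(\theta)-G(\theta\pm3\varepsilon)|>\omega^\pm(\theta)\big)\le\alpha/4.\tag{6}$$

Let $\theta$ be the largest point of $\varepsilon\mathbb Z$ strictly below $y-4\varepsilon$. By (4), $G(\theta+3\varepsilon)<\delta$. Outside the event in (6), we thus have $y^+\ge\theta+5\varepsilon\ge y$. Likewise, the smallest grid point $\theta\ge y+4\varepsilon$ has $G(\theta-3\varepsilon)\ge\delta$, which gives $y^-\le\theta-5\varepsilon<y$. Adding the two failure probabilities and the probability $\alpha/2$ for clipping completes the proof. □

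When the band $B$ is large, Theorem 2 allows many errors. But $F$ then rises quickly, and the two effects cancel.

**Theorem 4** For $f\in\mathcal H^\beta$ and every integer $j\ge12$,

$$P\big(y^+-y^->(2j+10)\varepsilon\big)\le\alpha/2+C/j.$$

*Proof.* Consider the clipped run, and let $\mu(\theta)=G(\theta+3\varepsilon)-G(\theta-3\varepsilon)$. By (4), $v(B)\le\mu(\theta)$. Moreover,

$$H_0(X,\theta-3\varepsilon)\le\mathbf 1\{f(X)\le\theta\}\le H_0(X,\theta+3\varepsilon),$$

so each outer term differs from the middle one with probability at most $\mu(\theta)$. Theorem 2 now gives $P(D^\pm_{k,i}(\theta)\ne0)\le C\mu(\theta)u_k/\varepsilon$ for every $k$.

Let $\Delta^\pm(\theta)=|\hat G^\pm(\theta)-G(\theta\pm3\varepsilon)|+\omega^\pm(\theta)$. Center each sample mean at its conditional expectation given Step 2. Minkowski's inequality and $u_k\ge\varepsilon$ yield

$$\big(E\Delta^\pm(\theta)^2\big)^{1/2}\le\sum_k\left(C\sqrt{\frac{z_k\mu(\theta)u_k}{\varepsilon n_k}}+\frac{4z_k}{n_k}\right)\le C\big(\sqrt{\tau\mu(\theta)}+\tau\big),\tag{7}$$

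because $\sum_k\kappa_k^{-3/2}$ is bounded.

Let $\theta_1<\theta_2<\cdots$ be the grid points above $y$. If $\theta_i>\max f+\varepsilon$, all labels entering $\hat G^+(\theta_i)$ equal one. Then $\hat G^+(\theta_i)=1$ and $\omega^+(\theta_i)<10\tau\le\delta$, so $\theta_i$ is not in the set defining $y^+$.

For the remaining indices, put $g_i=G(\theta_i+3\varepsilon)-\delta$. This sequence is nondecreasing, and $\mu(\theta_i)=g_i-g_{i-6}$. By (4) and Theorem 1, $g_i\ge c(i-1)\tau$. The point $\theta_i$ belongs to the set defining $y^+$ only if $\Delta^+(\theta_i)\ge g_i$. By (7), the probability that this occurs for some $i>j$ is at most

$$C\sum_{i>j}\frac{\tau(g_i-g_{i-6})+\tau^2}{g_i^2}\le C\tau\sum_{i>j}\left(\frac1{g_{i-6}}-\frac1{g_i}\right)+\frac Cj\le\frac Cj.$$

Otherwise, $y^+\le y+(j+5)\varepsilon$.

For the lower endpoint, list the grid points below $y$ in decreasing order, and put $g_i=\delta-G(\theta_i-3\varepsilon)$. Points below $\min f-\varepsilon$ have $\hat G^-=0$ and $\omega^-<\delta$, so they are not in the set defining $y^-$. For the others, the same relations for $g_i$ hold, and the same sum gives $y^-\ge y-(j+5)\varepsilon$ except with probability $C/j$. Clipping accounts for the term $\alpha/2$. □

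**Theorem 5** BnI with CI uses at most $C(N_*+R/\tau)\ln^6(1/(\varepsilon\alpha))$ replications. If $a\ne1$, it uses at most $C'(N_*+R/\tau)\ln(1/\varepsilon)$, where $C'$ depends only on $d,\beta,\alpha$.

*Proof.* We have $\tau\ge\varepsilon^d$, $h\ge\varepsilon$, and $M_*\le\varepsilon^{-2}$. Thus $K$, $z_k$, and $\Lambda$ are all at most $C\ln(1/(\varepsilon\alpha))$.

A call of $H_0$ costs at most $C\Lambda R$. For $1\le k<K$, a call of $H_k$ costs at most $C\Lambda M_k(1+\sigma^2/b_k^2)$. The profile of $S$ costs at most $C\Lambda h^{-d}(1+\sigma^2/b_K^2)$. Since $n_k\ge w_k^{-d}$, there are at most $C(n_k+n_{k+1})$ calls of $H_k$ for $k<K$, with $n_0=0$.

If $h^\beta=\varepsilon$, then $M_*=K=1$ and $u_1=\varepsilon$. The total is at most $C\Lambda(z_1R/\tau+Rh^{-d})$, as required.

Otherwise, $n_k\le2\kappa_k^3z_kw_k^{-d}$. Since $w_1>w(M_*)/2$, the calls of $H_0$ cost at most $C\Lambda z_1N_*$. The remaining cost is at most $C\Lambda\sum_k\kappa_k^3z_kW_k$, where, by (3),

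$$W_k=w_k^{-d}M_k(1+\sigma^2/b_k^2)=h^{-d}M_k^{1-a}+h^{-d}\sigma^2h^{-2\beta}M_k^{\gamma-a}.$$

The first term is at most $N_*$ because $1\le M_k\le M_*\le R$. The second is at most $N_*$ because $\gamma>a$ and $\sigma^2h^{-2\beta}M_*^\gamma\le R$. This proves the first bound.

Both terms are geometric sequences in $k$. If $a\ne1$, neither ratio equals one, so $W_k\le2N_*s^{\kappa_k-1}$ for some $s=s(d,\beta)<1$. The weighted sum is then at most $C'N_*$. □

We turn to lower bounds, for which the noise is $N(0,\sigma^2)$. From now on, $\varepsilon\le c\delta^{1/d}$ with $c$ sufficiently small. Both lower bounds perturb one base function, which has a ramp at one corner of $S$ and a plateau at the opposite corner.

Let $\bar x$ be the average of the coordinates of $x$, and let $\Phi(s)=v(\{\bar x\le s\})$. Near zero, $\Phi(s)=(ds)^d/d!$, and $\Phi'$ is positive and continuous on $(0,1)$. Hence $\Phi(s)\asymp s^d$ and $\Phi'(s)\asymp s^{d-1}$ on $(0,2/3]$.

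Given $0\le\nu\le\delta/2$, define $s_0\le1/2$ by $\Phi(s_0)=\delta-\nu$. Fix a smooth $\chi$ with values in $[0,1]$, equal to one on $[0,2/3]$ and zero on $[3/4,1]$. Set

$$f_0(x)=c_2(\bar x-s_0)\chi(\bar x)+\varepsilon(1-\chi(\bar x)).$$

Choose $c_2$, and then $c$, so small that $2f_0\in\mathcal H^\beta$ and $\varepsilon/c_2\le s_0/4$. Then $f_0\ge\varepsilon$ where $\bar x\ge2/3$, and $f_0=\varepsilon$ on $[3/4,1]^d$. For $|\theta|<\varepsilon$, the distribution function of $f_0$ is $F_0(\theta)=\Phi(s_0+\theta/c_2)$. Therefore

$$F_0(0)=\delta-\nu,\qquad F_0'(\theta)\asymp\rho\quad\text{for }|\theta|<\varepsilon.\tag{8}$$

We use two standard bounds on the total variation distance between the laws $P_f$ and $P_{f'}$ of the data. If $x_1,x_2,\dots$ are the replicated points, then

$$\mathrm{TV}(P_f,P_{f'})\le P_f\big(f(x_l)\ne f'(x_l)\text{ for some }l\big),\tag{9}$$

$$\mathrm{TV}(P_f,P_{f'})^2\le\frac1{4\sigma^2}E_f\sum_l\big(f(x_l)-f'(x_l)\big)^2\qquad(\sigma>0).\tag{10}$$

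The first follows by coupling. The second is Pinsker's inequality with the chain rule for relative entropy.

**Theorem 6** (i) $N_{\rm all}(c\varepsilon)\ge cR/\tau$. (ii) If $\tau\le A\varepsilon^{d/\beta}$ for a constant $A$, then $N_{\mathcal H}(c_A\varepsilon)\ge cR\varepsilon^{-d/\beta}$, where $c_A>0$ may also depend on $A$.

*Proof.* Take $\nu=0$, so that $f_0$ has quantile zero. Let $\ell=\tau^{1/d}$ in (i), and $\ell=C_1\varepsilon^{1/\beta}$ in (ii). Place $n\asymp\ell^{-d}$ disjoint balls of radius $\ell$, with centers $o_i$, in $[3/4,1]^d$. Let $\psi$ be smooth with values in $[0,1]$, supported in the unit ball, and equal to one on the ball of radius $1/2$. Define

$$f_i(x)=f_0(x)-2\varepsilon\psi((x-o_i)/\ell).$$

In (ii), $f_i\in\mathcal H^\beta$ if the constant $C_1$ is large.

The perturbation adds at least $c\ell^d$ to $F_0(\theta)$ for all $|\theta|<\varepsilon$. In both cases, this is at least a constant multiple of $\tau$. By (8), the quantile of $f_i$ is at most $-c'\varepsilon$, where $c'>0$ depends on $A$ in (ii).

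Suppose $N\le nR/25$. Under $f_0$, some ball $i$ receives at most $R/25$ replications in expectation. By (9) if $R=1$, and by (10) otherwise, $\mathrm{TV}(P_{f_0},P_{f_i})\le1/5$. Under $f_0$, an interval valid for both functions thus contains both quantiles with probability at least $1-2\alpha-1/5>\alpha$. Its length on that event is at least $c'\varepsilon$. □

When $\tau$ is larger, a single hidden region does not move the quantile enough. We use many regions, each enclosed by a thin wall of unknown radius.

**Theorem 7** There is a constant $A$ such that, if $h^\beta\ge A\varepsilon$, then $N_{\mathcal H}(c\varepsilon)\ge cN_*$.

*Proof.* By (2), it suffices to prove the lower bound $cR'w(M)^{-d}$ for $(M,R')=(1,1)$ and, when $\sigma>\varepsilon$, for $(M,R')=(M_*,R)$. Fix one of these pairs, and write $w=w(M)$, $t=w/M$, and $u=wt^{\beta-1}$.

Let $\eta>0$ be a small constant, chosen last. The other constants in this proof do not depend on it. Take $A=\eta^{-\gamma}$. By (3),

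$$w^du=\tau\varepsilon,\qquad w^d\le\tau,\qquad u\ge t^\beta\ge\varepsilon(h^\beta/\varepsilon)^{1/\gamma}\ge\varepsilon/\eta.\tag{11}$$

*The random objective.* Place $n\asymp w^{-d}$ disjoint balls of radius $4w$, with centers $o_i$, in $[3/4,1]^d$. Draw independent Bernoulli variables $Z_i$ with mean $p=\eta\rho u$. Independently, draw radii $r_i$ uniformly from

$$\{2w+2tl:\ l=0,\dots,\lfloor M\rfloor-1\}.$$

The open shells of half-width $t$ around these possible radii are disjoint and lie inside ball $i$.

Fix smooth odd functions $\psi_1,\psi_2$ that are nonnegative on $[0,\infty)$. Require that $\psi_1=1$ on $[1/4,\infty)$, that $\psi_2(s)=s$ on $[0,1/4]$, and that $\psi_2=0$ on $[1,\infty)$. In each ball with $Z_i=1$, set

$$f(x)=\varepsilon\psi_1(s)+c_3t^\beta\psi_2(s),\qquad s=(\|x-o_i\|-r_i)/t.$$

Elsewhere, set $f=f_0$. Within such a ball, $f=-\varepsilon$ on the inner side of the chosen shell and $f=\varepsilon$ on its outer side.

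Take $\eta\le c_3$, so that $\varepsilon\le c_3t^\beta$. Since $\|x-o_i\|\ge t$ on the shell, the derivatives of $f-f_0$ of order $j\le\lceil\beta\rceil$ are bounded by $Cc_3t^{\beta-j}$. These bounds give the Hölder condition, by treating distances below and above $t$ separately. For small $c_3$, we obtain $2(f-f_0)\in\mathcal H^\beta$, and hence $f\in\mathcal H^\beta$.

Let $V_i$ be $Z_i$ times the volume of a ball of radius $r_i$, and let $V=\sum_iV_i$. In the definition of $f_0$, take $\nu=EV$. This choice is admissible: $u\le w$ and (11) give $u^{d+1}\le\tau\varepsilon\le\delta^{(d+1)/d}$, so $\nu\le p\le\eta\delta$. Also by (11),

$$np\,w^{2d}\asymp\eta\tau^2,\qquad np\asymp\eta u^2/\varepsilon^2\ge1/\eta.\tag{12}$$

*An accurate quantile determines $V$.* In a ball with $Z_i=1$, the function $f$ has the sign of $s$, and $|f|<\varepsilon$ only where $|s|<\varepsilon/(c_3t^\beta)$. That set has volume at most $Cw^{d-1}\varepsilon t^{1-\beta}=Cw^d\varepsilon/u$. If $\sum_iZ_i\le2np$, it follows that

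$$|F(\theta)-F_0(\theta)-V|\le C\eta\tau\qquad\text{for }|\theta|<\varepsilon.\tag{13}$$

By (8) and (13), there is a constant $c_4$ such that $|V-\nu|\le c_4\tau$ then implies $|y|\le\varepsilon/2$, for small $\eta$. By (12) and Chebyshev's inequality, the conditions on $\sum_iZ_i$ and $V$ both hold except with probability $C\eta$.

On this event, (13) at and just below $y$ gives $|F_0(y)+V-\delta|\le C\eta\tau$. By (8), any estimate with $|\hat y-y|\le\eta\varepsilon$ then satisfies

$$|V-(\delta-F_0(\hat y))|\le C\eta\tau.\tag{14}$$

*A small budget reveals little about most balls.* Suppose $N\le\eta nR'$, and condition on the internal randomness of the procedure. Let $T_i$ be the expected number of replications in ball $i$ given $Z_i=0$. Then $\sum_iT_i\le N/(1-p)\le2N$.

Let $\mathrm{TV}_i$ be the distance between the laws of the data given $Z_i=0$ and given $Z_i=1$. With the other balls fixed, write $P_0$ for the law when $Z_i=0$, and $P_r$ for the law when $Z_i=1$ and $r_i=r$. By convexity, $\mathrm{TV}_i$ is at most the average of $\mathrm{TV}(P_0,P_r)$ over $r$ and the other balls. There are three cases.

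1. If $(M,R')=(1,1)$, then (9) gives $\mathrm{TV}_i\le T_i$.

2. If $R'=R>1$ and $M=(h^\beta/\varepsilon)^{2/\gamma}$, then $t^{2\beta}=M\varepsilon^2$. Each point lies in at most one possible shell. Its squared change in function value, averaged over $r$, is therefore at most $C(\varepsilon^2+t^{2\beta}/M)\le C\varepsilon^2$. By (10) and Jensen's inequality, $\mathrm{TV}_i\le C\sqrt{T_i/R}$.

3. If $R'=R>1$ and $M=R$, let $\tilde P_r$ be the law obtained from $P_r$ by resetting the function to $\varepsilon$ on the shell. By (9),
$$\mathrm{TV}(P_0,P_r)\le\mathrm{TV}(P_0,\tilde P_r)+\tilde P_r(\text{shell sampled})\le2\,\mathrm{TV}(P_0,\tilde P_r)+P_0(\text{shell sampled}).$$
The functions behind $P_0$ and $\tilde P_r$ differ by at most $2\varepsilon$, and the shells are disjoint. Using (10) and averaging gives $\mathrm{TV}_i\le2\sqrt{T_i/R}+2T_i/R$.

In every case, $n^{-1}\sum_i\mathrm{TV}_i\le C\sqrt\eta$.

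*The data do not determine $V$.* Let $\pi_i=P(Z_i=1\mid\text{data})$. If $p_0$ and $p_1$ are the densities of the data given $Z_i=0$ and $Z_i=1$, then

$$E[\pi_i(1-\pi_i)]=p(1-p)\int\frac{p_0p_1}{(1-p)p_0+pp_1}\ge p(1-p)(1-\mathrm{TV}_i).$$

Hence $E\pi_i^2\le p(p+\mathrm{TV}_i)$, and $E\sum_i\pi_i^2\le C\sqrt\eta\,np$. The sum $\sum_i\pi_i$ has mean $np$ and variance at most $np$. By (12) and the inequalities of Markov and Chebyshev, except with probability $C\sqrt\eta$,

$$\sum_i\pi_i(1-\pi_i)\ge np/2.\tag{15}$$

Each sampling location is determined by the earlier data, and each response involves at most one ball. The likelihood therefore factors over the balls, so the $V_i$ are independent given the data. Since $V_i$ is either zero or of order $w^d$, its conditional variance is at least $cw^{2d}\pi_i(1-\pi_i)$.

On (15), the conditional standard deviation of $V$ is thus at least $cw^d\sqrt{np}\ge c\sqrt\eta\,\tau$. By the Berry–Esseen theorem for independent bounded summands, (14) has conditional probability at most

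$$C\frac{\eta\tau}{\sqrt\eta\,\tau}+\frac C{\sqrt{np}}\le C\sqrt\eta.$$

Altogether, $P(|\hat y-y|\le\eta\varepsilon)\le C\sqrt\eta<1/2$ for small $\eta$. But the midpoint of an interval meeting the requirements for $N_{\mathcal H}(\eta\varepsilon)$ would succeed with probability at least $1-2\alpha\ge1/2$. Therefore $N_{\mathcal H}(\eta\varepsilon)\ge\eta nR'$. □

We can now state the main result.

**Theorem 8** Let $d\ge1$, $\beta\ge1$, and $0<\alpha\le1/4$. There are constants $c,C>0$, depending only on $d,\beta,\alpha$, such that for all $\sigma\ge0$, $0<\delta\le1/2$, and $0<\varepsilon\le c\delta^{1/d}$,

$$cN_*\le N_{\mathcal H}(\varepsilon)\le CN_*\,\mathcal L,$$

$$c\left(N_*+\frac R\tau\right)\le N_{\rm all}(\varepsilon)\le C\left(N_*+\frac R\tau\right)\mathcal L.$$

Here $\mathcal L=\ln(1/\varepsilon)$, except that $\mathcal L=\ln^6(1/\varepsilon)$ when $\beta(d-1)=2d$. If $\tau>\varepsilon^{d/\beta}$, then $R/\tau\le N_*$. Otherwise, $N_*\asymp R\varepsilon^{-d/\beta}\le R/\tau$.

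*Proof.* If $\tau>\varepsilon^{d/\beta}$, then (3) gives $R/\tau\le Rw(M_*)^{-d}\le N_*$. Otherwise, $h=\varepsilon^{1/\beta}$ and $M_*=1$. This proves the last two assertions. Multiplying $\varepsilon$ by a constant changes $N_*$ and $R/\tau$ by at most constant factors, so we may ignore such rescalings.

Theorems 3, 4, and 5, with $j$ of order $1/\alpha$, give the upper bound on $N_{\rm all}$. The exceptional case is $a=1$. They also give the upper bound on $N_{\mathcal H}$ when $\tau>\varepsilon^{d/\beta}$. In the remaining case, build an $\varepsilon$-profile of $S$ and return its $\delta$ quantile plus or minus $\varepsilon$. This interval covers $y$ whenever $|\tilde f-f|\le\varepsilon$, and it costs at most $CR\varepsilon^{-d/\beta}\ln(1/\varepsilon)$.

For the lower bound on $N_{\mathcal H}$, use Theorem 7 when $h^\beta\ge A\varepsilon$. Otherwise,

$$\tau\le h^{d+\beta}/\varepsilon\le A^{1+d/\beta}\varepsilon^{d/\beta}\qquad\text{and}\qquad N_*\le2R\varepsilon^{-d/\beta},$$

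so Theorem 6(ii) applies. The lower bound on $N_{\rm all}$ follows from $N_{\rm all}\ge N_{\mathcal H}$ and Theorem 6(i). □

**Corollary 9** Fix $\sigma>0$ and $0<\delta\le1/2$, and let $\varepsilon\to0$. Up to constants and the factor $\mathcal L$, the following hold.

1. If $1\le\beta\le d$, both $N_{\mathcal H}$ and $N_{\rm all}$ are $\varepsilon^{-q}$, with $q$ given by (1).
2. If $\beta>d$, then $N_{\mathcal H}$ is $\varepsilon^{-2-d/\beta}$ and $N_{\rm all}$ is $\varepsilon^{-3}$.

*Proof.* Allow constants to depend on $\sigma$ and $\delta$, and put $D=2\beta d+d+3\beta$. If $\beta\le d$, then $h\asymp\varepsilon^{2/(d+\beta)}$ and $M_*\asymp\varepsilon^{-2(d-\beta)/D}$. The exponent of $1/\varepsilon$ in $N_*$ is

$$2+\frac{2d}{d+\beta}\left(1-\frac{(\beta-1)(d-\beta)}D\right)=2+\frac{2d(\beta+2)}D=q\ge3.$$

If $\beta>d$, then $\tau\le\varepsilon^{d/\beta}$ for small $\varepsilon$. In both cases, $R/\tau\asymp\varepsilon^{-3}$. □

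In many nonparametric problems, valid confidence intervals cannot adapt to unknown smoothness (Low 1997). Here they can, because Theorem 3 holds whether or not $\beta$ is correctly specified.

**Corollary 10** Fix $d$, $\sigma>0$, $\delta\le1/2$, and $\alpha\le1/4$. For each sufficiently large $N$, there is one procedure with budget $N$ whose coverage is at least $1-\alpha$ for every measurable $f$, and which has the following property. If $f/L\in\mathcal H^\beta$ for some unknown $\beta\in[1,d]$ and $L>0$, and $\ln N\ge dL$, then its interval has length at most

$$C(\ln N)^4N^{-1/q(\beta)}$$

with probability at least $1-\alpha$. Here $q(\beta)$ is given by (1), and $C$ depends only on $d,\sigma,\delta,\alpha$.

*Proof.* Let $m=\lceil\ln N\rceil$. For each $\beta'\in\{1,1+1/m,\dots,d\}$, run BnI with CI on $f/m$ with smoothness $\beta'$, error rate $\alpha/(dm)$, and $\varepsilon=(m^8/N)^{1/q(\beta')}$. By Theorem 5 and the calculation in Corollary 9, whose constants are uniform on $[1,d]$, each run costs at most $CN/m^2$. The total is at most $N$ for large $N$.

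Multiply the intervals by $m$ and intersect them. Theorem 3 gives coverage. Some $\beta'$ lies in $[\beta-1/m,\beta]$, and $f/m\in\mathcal H^{\beta'}$ when $m\ge dL$. By Theorem 4, that run contributes an interval of length at most $Cm(m^8/N)^{1/q(\beta')}$ with probability at least $1-\alpha$. The claim follows because $q\ge3$ and $1/q$ is Lipschitz on $[1,d]$. □

## 4 Numerical Illustration

The numbers in this section are evaluations of the formulas above. No simulation experiments are reported. Table 1 compares the optimal exponent with the exponent $2+d/\beta$ of approximating the whole function.

Table 1: Exponent $q$ for fixed $\sigma>0$ and $\delta$, with $2+d/\beta$ in parentheses.

| | $\beta=1$ | $\beta=2$ | $\beta=4$ |
|---|---|---|---|
| $d=5$ | 3.67 (7) | 3.29 (4.5) | 3.05 (3.25) |
| $d=10$ | 3.82 (12) | 3.43 (7) | 3.18 (4.5) |
| $d=20$ | 3.90 (22) | 3.51 (12) | 3.25 (7) |

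Noise does not simply multiply the noiseless budget $h^{-d}$ by the replication number $R$. For $1<\beta<d$ and fixed $\sigma>0$ and $\delta$, that product is too large by the polynomial factor $M_*^a$.

The dependence on $\sigma$ can have three phases. For $d=4$, $\beta=2$, and fixed $\delta$, formula (2) gives

$$N_*\asymp\begin{cases}\varepsilon^{-4/3},&\sigma\le\varepsilon,\\ \sigma^{2/3}\varepsilon^{-2},&\varepsilon\le\sigma\le\varepsilon^{12/13},\\ \sigma^2\varepsilon^{-42/13},&\sigma\ge\varepsilon^{12/13}.\end{cases}$$

In the middle phase, a single replication is enough to see a wall, and the expense lies in finding it. In the last phase, walls must be both found and replicated.

## 5 Conclusion

For Hölder objectives of order at least one on the cube, with $\delta\le1/2$ and $\varepsilon\le c\delta^{1/d}$, we determined the worst-case simulation budget of a quantile confidence interval at every noise level, up to logarithmic factors. The comparison of $\varepsilon\delta^{1-1/d}$ with $\varepsilon^{d/\beta}$ decides both whether goal softening reduces the budget and whether assumption-free coverage is free. BnI with CI attains the budget for such coverage by replicating heavily at few points and passing their labels to finer partitions.

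Several questions remain. We do not know whether the logarithmic factors are necessary. The constants depend on the dimension, and the arithmetic in Steps 4 and 5 is not counted. The algorithm needs a known bound on the noise, and it certifies the threshold rather than an explicit description of the level set. Finally, Theorem 1 uses convexity of the feasible region, so problems with discrete variables need a separate analysis.
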